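# How small can the privileged-ordering program be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Vacek's approach to learning from a privileged ordering leads to a convex program that minimizes the worst hinge loss over $n$ ordered thresholds. He sets it aside for a relaxation because it uses $n^2$ dummy variables. For an ordering without ties, we determine the smallest linear description of this loss that is valid for all score vectors. The exact loss has size $\Theta(n\log n)$. Approximating it within a factor $1+\varepsilon$, for $0<\varepsilon\le 1/2$, takes size $\Theta(n\log\min\{n,1/\varepsilon\})$. Any fixed accuracy is therefore available at linear size, while the linear-size relaxation can be wrong by a factor of order $n$. The main tool is a linear system of size $O(n\log n)$ that bounds a sum of $n$ hinges at $n$ variable, ordered thresholds simultaneously. The order is essential: bounding the $n$ losses at unordered thresholds takes at least $n^2$ inequalities.

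## 1 Introduction

In learning using privileged information [1], the training examples carry extra information that is absent at prediction time. Vacek [2] takes this information to be an ordering of the examples. His risk analysis measures how well a hypothesis fits the ordering by its error at the *worst* cut of that ordering.

Replacing errors by hinge losses gives the quadratic program in Section 4 of [2]. It has one hinge for every pair of an example and a cut. Vacek regards the resulting $n^2$ variables as impractical without a special solver. His final method instead uses the linear-size formulation of Shashua and Levin [3], which no longer measures the worst cut. So we ask: *how large does a program for the worst cut have to be?*

We answer this up to constant factors. The program can be rewritten exactly with $O(n\log n)$ variables, constraints and nonzero coefficients, apart from the equations defining the scores. The rewriting retains every threshold and every per-cut loss (Theorem 2). For relative error $\varepsilon\le 1/2$ in the worst-cut loss, size $O(n\log\min\{n,1/\varepsilon\})$ suffices. Both bounds are optimal among linear descriptions valid for all scores (Theorem 3).

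Sorting networks are the usual source of $n\log n$ formulations, and we use one. Sorting the scores, however, still leaves $n$ thresholds to be tested against $n+1$ affine functions. For unordered thresholds this quadratic cost is unavoidable (Theorem 1). For ordered thresholds we show that distant groups of tests can share their auxiliary variables.

## 2 What is the size of a program?

Number the examples according to the privileged ordering. As in [2], there are no ties and the margin is $1$. Write $z_j=w\cdot x_j$ for the scores and $u_+=\max\{u,0\}$. Throughout, $n\ge2$.

**Definition 1.** The loss of cut $i\in\{1,\dots,n\}$ at threshold $t$ is
$$\ell_i(z,t)=\sum_{j\le i}(1+z_j-t)_+ +\sum_{j>i}(1-z_j+t)_+ .$$
A vector $\xi\in\mathbb R^n$ is *spaced* if $\xi_{i-1}+1\le \xi_i$ for $i\ge2$. The *worst-cut loss* is
$$F(z)=\min_{\xi\text{ spaced}}\ \max_i\ \ell_i(z,\xi_i).$$

Vacek's program minimizes $\frac12\|w\|^2+CF(z)$.

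**Definition 2.** A *formulation* of a set is a system of linear equations and inequalities, possibly with auxiliary variables, whose solutions project onto that set. A formulation of a function is a formulation of its epigraph. Its *size* is the total number of variables, constraints and nonzero coefficients.

Our lower bounds count inequalities alone, so they permit any number of variables and equations, and arbitrary real coefficients. We do not charge for the equations $z_j=w\cdot x_j$, which all the programs share. Every $z\in\mathbb R^n$ occurs when the feature vectors are linearly independent, as they are for a Gaussian kernel on distinct points.

We will use a standard consequence of the Minkowski–Weyl theorem: setting the constant terms to zero in a formulation of a nonempty set gives a formulation of its recession cone.

### 2.1 Unordered thresholds

One dummy variable per hinge gives a formulation of
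$$U_n=\{(z,\xi,l)\in\mathbb R^{3n}:\ l_i\ge \ell_i(z,\xi_i)\text{ for all }i\}$$
with $2n^2+n$ inequalities. This set places no condition on the order of the thresholds, and its formulation can hardly be improved.

**Theorem 1.** *Every formulation of $U_n$ has at least $n^2$ inequalities.*

*Proof.* We use a covering argument in the manner of Yannakakis [4]. Passing to the recession cone deletes the margins. Since $(t-z_j)_+=(z_j-t)_++t-z_j$, an invertible linear change of variables turns that cone into
$$W=\Big\{(z,\xi,l):\ l_i\ge\sum_{j=1}^n(z_j-\xi_i)_+\text{ for all }i\Big\}.$$

Take a formulation of $W$. For $1\le i,k\le n$, the linear function $g_{ik}=l_i-\sum_{j\le k}(z_j-\xi_i)$ has minimum $0$ on $W$. By linear programming duality, it agrees on all solutions with a nonnegative combination of the slacks of the inequalities. Fix these combinations. For each inequality $e$, let $T_e$ be the set of pairs $(i,k)$ whose combination gives $e$ positive weight.

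For $a\in\{0,\dots,n-1\}$ and $\xi\in\{0,1\}^n$, consider the point of $W$ with $z_j=\mathbf 1[j\le a]$ and $l_i=a(1-\xi_i)$. Fix a solution projecting to it. At this point,
$$g_{ik}=\begin{cases}(k-a)_+&\text{if }\xi_i=1,\\ (a-k)_+&\text{if }\xi_i=0.\end{cases}$$

There are $n^22^{n-1}$ triples $(i,a,\xi)$ with $\xi_i=1$. Each has $g_{i,a+1}>0$. We can therefore charge it to an inequality $e$ that has positive slack at the chosen solution and satisfies $(i,a+1)\in T_e$.

Every $g_{i'k}$ with $(i',k)\in T_e$ is then positive at this point. It follows that $a+1=\min\{k:(i,k)\in T_e\}$, so $e$ and $i$ determine $a$. It also follows that $\xi_{i'}$ is determined for every row $i'$ that $T_e$ meets. If $T_e$ meets $r$ rows, then $e$ is charged at most $r2^{n-r}\le2^{n-1}$ times. Hence there are at least $n^2$ inequalities. ∎

## 3 Ordered thresholds

The following lemma is the central construction. It replaces $m^2$ inequalities by a system of size $O(m\log m)$. Call a sequence *concave* if its successive differences are nonincreasing.

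**Lemma 1.** *Let $m\ge2$, and let $i$ and $k$ range over nonempty initial segments of $\{0,\dots,m-1\}$. The set of $(\xi,S,l)$ such that $\xi$ is nondecreasing, $S$ is concave, and*
$$l_i\ge S_k-k\xi_i\qquad\text{for all }i,k$$
*has a formulation of size $O(m\log m)$.*

*Proof.* Any feasible point extends to more rows by repeating the last row, and to more columns by letting $S$ fall steeply. We may thus assume that both ranges have length $m$, a power of two. We impose monotonicity and concavity directly. It remains to express the nonnegativity of
$$g(i,k)=l_i+k\xi_i-S_k.$$

**Plain arrays.** An *array* on a product $I\times K$ of integer intervals is a function of the form $(\alpha_i+\beta_ik)+\gamma_k$. We call the two summands its row part and its column part. An array is *plain* if it has a representation in which both parts are nonnegative on $I\times K$. Plain arrays are nonnegative and form a convex cone. Translates of plain arrays are plain.

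The column parts in two representations of the same array differ by an affine function. So an array is plain exactly when there are $p,q\in\mathbb R$ with
$$\gamma_k-p-qk\ge0\quad(k\in K),$$
$$\alpha_i+p+(\beta_i+q)k\ge0\quad(i\in I,\ k\in\{\min K,\max K\}).$$
This system has size $O(|I|+|K|)$.

**The system.** For $R=1,2,4,\dots,m$, partition the grid $\{0,\dots,m-1\}^2$ into square *tiles* of side $R$. Two tiles of side $R$ are *equivalent* if they differ by an integer multiple of $(16R,16R)$. There are fewer than $2m/R$ diagonals of tiles, each with at most $16$ equivalence classes.

Give each class one array with $3R$ unknown coefficients. Let $g_Q$ be that array translated to the tile $Q$ of the class. Impose three conditions:

1. $g-g_Q$ is plain when $Q$ is the whole grid.
2. $g_Q-g_{Q'}$ is plain on $Q'$ whenever $Q'$ is one of the four quarters of a tile $Q$.
3. $g_Q=0$ when $Q$ has side $1$.

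Corresponding quarters of equivalent tiles are equivalent, so condition 2 needs to be written only four times per class. Each value of $R$ therefore costs $O(m)$, and the total size is $O(m\log m)$. Following the nested tiles down to any cell shows that the conditions imply $g\ge0$.

**Reduction to two parameters.** Conversely, let $(\xi,S,l)$ belong to the set in the lemma. We must solve the system. The arrays $g$ for which it is solvable form a convex cone containing all plain arrays.

Put $s_j=S_j-S_{j-1}$ for $1\le j<m$. Concavity gives $\max_k(S_k-kt)=S_0+\sum_j(s_j-t)_+$. Therefore
$$g(i,k)=\min_{k'}g(i,k')+\sum_{j\le k}(\xi_i-s_j)_++\sum_{j>k}(s_j-\xi_i)_+ .\tag{1}$$
The first term is a plain array.

For $\tau\in\mathbb R$, put $a(\tau)=\#\{j:s_j>\tau\}$ and $b(\tau)=\#\{i:\xi_i\le\tau\}-\frac12$. Monotonicity gives $s_j>\tau\iff j\le a(\tau)$ and $\xi_i>\tau\iff i>b(\tau)$. Since $(u-v)_+=\int\mathbf 1[v\le\tau<u]\,d\tau$, the two sums in (1) add up to
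$$\int\Big(\operatorname{sgn}(i-b(\tau))\,(k-a(\tau))\Big)_+d\tau .$$
The integrand is one of finitely many arrays, and it vanishes for large $|\tau|$.

It therefore suffices to fix $a$ and $b$, write
$$x=i-b,\qquad y=k-a,\qquad\delta=y-x,$$
and solve the system for twice the integrand:
$$g=|y|+\operatorname{sgn}(x)\,y=\big(|x|+\operatorname{sgn}(x)\,\delta\big)+|y|.$$
Regard this $g$ as defined on all of $\mathbb Z^2$. Neither $x$ nor $\delta$ is ever zero. We need one observation.

$(*)$ *The array $g$ is plain on any rectangle where $\delta$ has constant sign.*

On such a rectangle, $x$ and $y$ cannot each take both positive and negative values. If $x$ does not, then $g$ is a nonnegative function of $k$ alone. If $y$ does not, then every row of $g$ is affine and nonnegative. This proves $(*)$.

**A periodic solution.** Let $\langle u\rangle_R$ be the representative of $u$ modulo $16R$ in $(-8R,8R]$. Define
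$$A_R(u)=\min\{|\langle u\rangle_R|,\,4R\},\qquad H_R=\big(A_R(x)+\operatorname{sgn}\langle x\rangle_R\cdot\delta\big)+A_R(y).$$
Then $H_R$ is an array with row part the expression in parentheses. It is invariant under translation by $(16R,16R)$, and it equals $g$ wherever $|x|,|y|\le4R$.

Call a tile *active* if $\delta$ takes both signs on it. On an active tile of side $R$ we have $|\delta|<2R$. Set $g_Q=H_R$ on active tiles of side $R$, and $g_Q=0$ on inactive tiles. This assignment respects equivalence.

Condition 3 holds because single cells are inactive. If the whole grid is active, condition 1 holds because $H_m=g$ there. Otherwise it holds by $(*)$.

For condition 2, let $Q$ have side $R$. If $Q$ is inactive, so is $Q'$, and both arrays vanish. Two cases remain.

*Both $Q$ and $Q'$ are active.* Then $|\delta|<R$ on $Q'$. Since $A_R\ge A_{R/2}$ everywhere, the column part of $H_R-H_{R/2}$ is nonnegative. The row part is
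$$A_R(x)-A_{R/2}(x)+\big(\operatorname{sgn}\langle x\rangle_R-\operatorname{sgn}\langle x\rangle_{R/2}\big)\delta .$$
If $|\langle x\rangle_R|<4R$, the two signs agree, so this is nonnegative. Otherwise it is at least $4R-2R-2|\delta|>0$.

*Only $Q$ is active.* We must show that $H_R$ is plain on $Q'$, where $|\delta|<2R$. If every row has $|\langle x\rangle_R|\ge2R$, both parts of $H_R$ are nonnegative. Otherwise, translate $Q'$ by a multiple of $(16R,16R)$ so that one row has $|x|<2R$. Then every row has $|x|<3R$, and the identity $y=x+\delta$ on the chosen row shows that every column has $|y|<4R$. So $H_R=g$ on the translate, and $(*)$ applies. ∎

We combine this lemma with Goemans' use of sorting networks [5].

**Lemma 2.** *Let $m\ge 2$. For at most $m$ variables $p_j$ and at most $m$ variables $\xi_i$ constrained to be nondecreasing, the conditions*
$$u_i\ge\sum_j(p_j-\xi_i)_+\qquad\text{for all }i$$
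*have a formulation of size $O(m\log m)$. The same holds with $(\xi_i-p_j)_+$ in place of $(p_j-\xi_i)_+$.*

*Proof.* There is a network of $O(m\log m)$ comparators that sorts any $m$ numbers [6]. Feed it $p$. Replace each comparator, with inputs $a,b$ and outputs $a',b'$, by
$$a'+b'=a+b,\qquad a'\ge a,\qquad a'\ge b.$$
Require the final output $s$ to be nonincreasing.

A relaxed comparator cannot decrease the sum of a convex function over its two values. Hence $\sum_j(s_j-t)_+\ge\sum_j(p_j-t)_+$ for every $t$. Actual sorting is feasible and gives equality.

Introduce the partial sums $S_0=0$ and $S_k=S_{k-1}+s_k$. They form a concave sequence, and $\sum_j(s_j-t)_+=\max_k(S_k-kt)$. Now apply Lemma 1. For the second statement, negate $p$ and $\xi$ and reverse the order of the thresholds. ∎

## 4 Assembling the exact program

Lemma 2 evaluates one function at every threshold, whereas $\ell_i$ changes with $i$. The order of the thresholds removes this difficulty too.

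**Theorem 2.** *The set $\{(z,\xi,l)\in U_n:\xi_1\le\dots\le\xi_n\}$ has a formulation of size $O(n\log n)$. So does $F$.*

*Proof.* Introduce variables with $p_j\ge1+z_j$ and $p_j\ge\xi_j$. For $j>i$ we have $p_j\ge\xi_i$. Hence
$$\sum_{j\le i}(1+z_j-\xi_i)_+\ \le\ \sum_{j=1}^n(p_j-\xi_i)_+-\sum_{j>i}(p_j-\xi_i).\tag{2}$$
The choice $p_j=\max\{1+z_j,\xi_j\}$ gives equality for all $i$ at once, because $\xi_j\le\xi_i$ when $j\le i$.

Similarly, variables with $q_j\le z_j-1$ and $q_j\le\xi_j$ satisfy
$$\sum_{j>i}(1-z_j+\xi_i)_+\ \le\ \sum_{j=1}^n(\xi_i-q_j)_+-\sum_{j\le i}(\xi_i-q_j),\tag{3}$$
with equality when $q_j=\min\{z_j-1,\xi_j\}$.

Require $l_i$ to be at least the sum of the right-hand sides of (2) and (3). Two uses of Lemma 2 handle the hinge sums. Running sums of $p$ and $q$ handle the linear terms with size $O(n)$.

For the epigraph $\{(z,L):L\ge F(z)\}$, add the spacing constraints and the inequalities $L\ge l_i$. ∎

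Thus adding the $n-1$ order constraints to $U_n$ lowers its formulation size from $\Theta(n^2)$ to $O(n\log n)$. Each $l_i$ remains a variable, so the cuts may also be given separate weights or separate loss budgets. For the two within-class orderings of [2], one applies the theorem to each class.

## 5 Approximating $F$

**Definition 3.** A function $G$ is an *$\varepsilon$-approximation* of $F$ if $F\le G\le(1+\varepsilon)F$ on $\mathbb R^n$.

If $G$ is such a function, a minimizer of $\frac12\|w\|^2+CG(z)$ solves the original program to within a factor $1+\varepsilon$.

**Theorem 3.** *There are universal constants $c_1,c_2>0$ with the following property. Let $n\ge2$ and $0\le\varepsilon\le\frac12$, and put $N=n\log\min\{n,1/\varepsilon\}$, where $1/0=\infty$.*

*(a) Some $\varepsilon$-approximation of $F$ has a formulation of size at most $c_2N$.*

*(b) Every formulation of an $\varepsilon$-approximation of $F$ has at least $c_1N$ inequalities.*

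At $\varepsilon=0$, part (b) shows that Theorem 2 is optimal. More generally, linear size is attainable exactly when $\varepsilon$ stays bounded away from zero as $n$ grows.

For (a), we use Theorem 2 inside blocks of length $\operatorname{poly}(1/\varepsilon)$ and summarize the examples outside each block by a few affine functions. These summaries can greatly underestimate the loss at the given thresholds. We show that there are nevertheless other spaced thresholds at which the true worst loss is nearly as small as the estimate. For (b), we find a permutahedron inside a sublevel set of the margin-free loss. Both proofs are in the appendix.

## 6 Comparison with the relaxation

For a fixed slot margin $\rho$, the relaxation used in [2] charges the least value of $\sum_j|\zeta_j|$ for which the numbers $z_j+\zeta_j$ increase in steps of at least $\rho$. Let $n$ be even, and compare
$$z=\Lambda(2,1,3,4,5,6,\dots),\qquad z'=\Lambda(2,1,4,3,6,5,\dots).$$
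By (8) below, $F(z)/\Lambda$ and $F(z')/\Lambda$ both tend to $1$ as $\Lambda\to\infty$. For large $\Lambda$, the relaxation charges at most $\Lambda+\rho$ for $z$ and at least $\Lambda n/2$ for $z'$. No rescaling of it therefore approximates $F$ within a factor smaller than $n/2$. Theorem 3 attains any fixed factor above $1$ at the same order of size.

### 6.1 Conclusions

Keeping the worst-cut loss exactly costs a logarithmic factor over the relaxation, and keeping it to fixed accuracy costs a constant factor.

These results concern the size of the program. They do not alter the risk bounds of [2], and we make no claim about practical running time. Our constants are large. Batcher's sorting networks [7] avoid the constant of [6] and give an exact formulation of size $O(n\log^2n)$. The lower bounds apply to linear descriptions of the loss, and do not restrict semidefinite formulations or special solvers.

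## 7 Previous work

The program and its quadratic-size formulation are due to Vacek [2]. The implicit-constraint method of Chu and Keerthi [8] also has a slack for each pair of an example and a threshold, but it sums the losses. Joachims [9] avoids the quadratic cost of pairwise ordinal losses with a cutting-plane solver.

A single sum of largest entries has a linear-size formulation [10]. The standard formulation of stochastic dominance constraints [11] bounds hinge sums at many fixed thresholds, again with a variable per pair.

The closest work is that of Goemans [5], who proved that the permutahedron needs $\Theta(n\log n)$ inequalities. We borrow his relaxed comparators and his counting of faces. Kaibel and Pashkovich [12] extended his construction to reflection relations, and Lim and Wright [13] applied it to permutation problems in learning. These constructions supply the sorting step of Lemma 2. We know of no earlier subquadratic formulation for the step that follows it, the separate evaluation at $n$ variable thresholds in Lemma 1.

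Sharing constraints by repeated folding goes back to Ben-Tal and Nemirovski [14], and our diagonal identifications were suggested by bitonic merging [7]. The lower bound in [14] for approximating a Euclidean ball is the model for our vertex count. Keeping only a geometric grid of sums of largest entries is a familiar device in ordered optimization [15]. In our setting the slopes must also be truncated, and the thresholds repaired afterwards.

## References

[1] V. Vapnik and A. Vashist. A new learning paradigm: Learning using privileged information. *Neural Networks* 22, 2009.

[2] T. Vacek. Ordering as privileged information. arXiv:1606.09577, 2016.

[3] A. Shashua and A. Levin. Ranking with large margin principle: Two approaches. *NIPS*, 2002.

[4] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.* 43, 1991.

[5] M. X. Goemans. Smallest compact formulation for the permutahedron. *Math. Program.* 153, 2015.

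[6] M. Ajtai, J. Komlós and E. Szemerédi. Sorting in $c\log n$ parallel steps. *Combinatorica* 3, 1983.

[7] K. E. Batcher. Sorting networks and their applications. *AFIPS Spring Joint Computer Conference*, 1968.

[8] W. Chu and S. S. Keerthi. Support vector ordinal regression. *Neural Computation* 19, 2007.

[9] T. Joachims. Training linear SVMs in linear time. *KDD*, 2006.

[10] W. Ogryczak and A. Tamir. Minimizing the sum of the $k$ largest functions in linear time. *Inform. Process. Lett.* 85, 2003.

[11] D. Dentcheva and A. Ruszczyński. Optimization with stochastic dominance constraints. *SIAM J. Optim.* 14, 2003.

[12] V. Kaibel and K. Pashkovich. Constructing extended formulations from reflection relations. *IPCO*, 2011. arXiv:1011.3597.

[13] C. H. Lim and S. J. Wright. Beyond the Birkhoff polytope: Convex relaxations for vector permutation problems. *NIPS*, 2014.

[14] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.* 26, 2001.

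[15] D. Chakrabarty and C. Swamy. Approximation algorithms for minimum norm and ordered optimization problems. *STOC*, 2019.

## 8 Appendix

### 8.1 Summaries of convex functions

For an integer $R\ge2$, put $h=\lceil R^{1/8}\rceil$ and
$$\Sigma_R=\{rh^j:\ r,j\in\mathbb Z,\ |r|\le h^2,\ 0\le j\le14\}.$$
This is a union of $15$ arithmetic progressions, with $O(R^{1/4})$ elements in all.

Every integer $k$ with $|k|\le R^2$ can be rounded to some $\lambda k\in\Sigma_R$ with $(1+R^{-1/8})^{-1}\le\lambda\le1$. To see this, take the least $j\ge0$ with $|k|\le h^{j+2}$. If $j=0$, then $k\in\Sigma_R$. Otherwise round $k$ toward zero to a multiple $rh^j$, and note that $|r|\ge h$.

For a compact interval $J$, define the *summary* of a function $f$ by
$$\Pi_{R,J}f(t)=\max_{k\in\Sigma_R}(S_k-kt),\qquad S_k=\min_{s\in J}\{f(s)+ks\}.$$

**Lemma 3.** *Let $f$ be nonnegative, convex and piecewise linear with integer slopes. Then $\Pi_{R,J}f$ has the same properties. For $t\in J$,*
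$$\Pi_{R,J}f(t)\le f(t),\qquad \min_{s\in J}\{f(s)+R^2|s-t|\}\le(1+R^{-1/8})\,\Pi_{R,J}f(t).$$

*Proof.* For real $k$, let $\psi(k)=\min_{s\in J}\{f(s)+k(s-t)\}$, so that $\Pi_{R,J}f(t)=\max_{k\in\Sigma_R}\psi(k)$. The summary is a maximum of affine functions with integer slopes. It is nonnegative because $\psi(0)\ge0$. Taking $s=t$ gives the first inequality.

The function $\psi$ is concave. It is affine between consecutive integers, since the slopes of $f$ are integers and so the minimizing $s$ does not change there. By the minimax theorem, the minimum in the second inequality equals $\max_{|k|\le R^2}\psi(k)$. This maximum is nonnegative and is attained at an integer $k$. Round that integer to $\lambda k\in\Sigma_R$. Concavity gives
$$\psi(\lambda k)\ge\lambda\psi(k)+(1-\lambda)\psi(0)\ge\frac{\psi(k)}{1+R^{-1/8}}.\qquad∎$$

### 8.2 Proof of Theorem 3(a)

Theorem 2 covers $\varepsilon=0$. Otherwise let $B$ be the least power of two that is at least $c_0\varepsilon^{-8}$, where $c_0$ is a sufficiently large universal constant. If $n\le B$, Theorem 2 again suffices. So assume $n>B$. We aim for size $O(n\log B)$.

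We may assume that $n$ is a power of two. Appending scores cannot decrease $F$. Appending $z_{n+r}=\Lambda+2r$, with thresholds $\xi_{n+r}=\Lambda+2r+1$ and $\Lambda$ large, leaves it unchanged. Extra scores can therefore be treated as auxiliary variables.

**The approximation.** Fix $z$ and a spaced $\xi$, and omit $z$ from the notation. Halve $\{1,\dots,n\}$ repeatedly to obtain a binary tree of intervals whose leaves have length $B$. For a node $I$, let $\ell_i^I$ consist of the terms of $\ell_i$ with $j\in I$. Put
$$\phi_I^+(t)=\sum_{j\in I}(1+z_j-t)_+,\qquad\phi_I^-(t)=\sum_{j\in I}(1-z_j+t)_+,$$
$$J_I=[\xi_{\min I},\xi_{\max I}],\qquad J=[\xi_1,\xi_n].$$

Going up the tree, define $\tilde\phi_I^\pm=\Pi_{B,J}\phi_I^\pm$ at a leaf. At a node $I$ with left child $I'$ and right child $I''$, define
$$\tilde\phi_I^\pm=\Pi_{|I|,J}\big(\tilde\phi_{I'}^\pm+\tilde\phi_{I''}^\pm\big).$$
Going down, start with $\theta=0$ at the root and define
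$$\theta_{I'}=\Pi_{|I'|,J_{I'}}\big(\theta_I+\tilde\phi^-_{I''}\big),\qquad \theta_{I''}=\Pi_{|I''|,J_{I''}}\big(\theta_I+\tilde\phi^+_{I'}\big).$$
The function $\theta_I$ stands in for the examples outside $I$. Let
$$\tilde F(z)=\inf_{\xi\text{ spaced}}\ \max_{I\text{ leaf},\ i\in I}\ \big\{\ell_i^I(\xi_i)+\theta_I(\xi_i)\big\}.$$
By the first inequality of Lemma 3 and induction, $\ell_i^I+\theta_I\le\ell_i$ on $J_I$ for $i\in I$. Hence $\tilde F\le F$.

**Its size.** Represent each summary of a function $f$ by variables $S_k$ and $s_k$ for $k\in\Sigma_R$. Constrain $s_k$ to the relevant interval, whose endpoints are coordinates of $\xi$, and require
$$S_k\ge f(s_k)+ks_k.\tag{4}$$
There are three costs.

- When $f$ is a sum of two represented summaries, each is a maximum of $O(R^{1/4})$ affine functions with fixed slopes. So (4) has size $O(R^{1/2})$. Summed over the tree, this is $O(n)$.
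- When $f=\phi_I^\pm$ at a leaf, also require $s_k$ to be nonincreasing in $k$. True minimizers satisfy this, since adding their optimality inequalities gives $(k-k')(s_k-s_{k'})\le0$. Lemma 2 then expresses (4) with size $O(B\log B)$.
- At each leaf we require $L\ge\ell_i^I(\xi_i)+\theta_I(\xi_i)$ for $i\in I$. Use Theorem 2 for the first term. For the second, use Lemma 1 on each of the $15$ progressions, after rescaling and shifting the slopes. The true intercepts $S_k$ are concave in $k$, as that lemma requires. The size is again $O(B\log B)$.

In every solution, induction shows that the represented functions dominate the true summaries. Conversely, the true intercepts and minimizers satisfy (4) and the added monotonicity and concavity constraints. The system therefore describes exactly those $(z,\xi,L)$ for which $\xi$ is spaced and the maximum in the definition of $\tilde F$ is at most $L$. In particular the infimum is attained, and $\tilde F$ has a formulation of size $O(n\log B)$.

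It remains to prove that $F\le(1+O(B^{-1/8}))\tilde F$. Fix $\xi$ attaining $\tilde F(z)$, and put
$$c=\prod_{r\ge0}\big(1+(2^rB)^{-1/8}\big)=1+O(B^{-1/8}),\qquad M=c^2\tilde F(z).$$

**A good threshold for each cut.** The function $\phi_I^\pm$ is $|I|$-Lipschitz. Suppose that $\phi_I^\pm\le c'f$ on $J$, where $c'\ge1$ and $f$ is the function summarized at $I$. Lemma 3 gives, for $t\in J$,
$$\phi_I^\pm(t)\le c'\min_{s\in J}\{f(s)+|I|^2|s-t|\}\le c'(1+|I|^{-1/8})\,\tilde\phi^\pm_I(t).$$
By induction, $\phi_I^\pm\le c\,\tilde\phi_I^\pm$ on $J$ at every node.

Fix $i$. Let $I_0\subset\dots\subset I_T$ be the nodes containing it, with lengths $R_r=2^rB$. For $r<T$, let $\phi_r=\ell_i^{I_{r+1}}-\ell_i^{I_r}$. This is $\phi^+$ or $\phi^-$ of the sibling of $I_r$, and we write $\tilde\phi_r$ for its summary.

Start at $t_0=\xi_i$. Given $t_r\in J_{I_r}$, Lemma 3 supplies $t_{r+1}\in J_{I_r}\subseteq J_{I_{r+1}}$ with
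$$\theta_{I_{r+1}}(t_{r+1})+\tilde\phi_r(t_{r+1})+R_r^2|t_{r+1}-t_r|\le(1+R_r^{-1/8})\,\theta_{I_r}(t_r).$$
All terms are nonnegative. Iterating, and using $\phi_r\le c\tilde\phi_r$, gives
$$\ell_i^{I_0}(\xi_i)+\sum_{r<T}\Big(\phi_r(t_{r+1})+R_r^2|t_{r+1}-t_r|\Big)\le M.\tag{5}$$
Since $\ell_i^{I_r}$ is $R_r$-Lipschitz,
$$\ell_i^{I_{r+1}}(t_{r+1})\le\ell_i^{I_r}(t_r)+R_r|t_{r+1}-t_r|+\phi_r(t_{r+1}).$$
Put $\tau_i=t_T$. The last display and (5) imply
$$\ell_i(\tau_i)\le M,\qquad|\tau_i-\xi_i|\le\frac M{B^2},\qquad\operatorname{dist}(\tau_i,J_I)\le\frac M{|I|^2}\quad\text{for every node }I\ni i.\tag{6}$$

**The good thresholds are almost spaced.** Let $[a_i,b_i]$ be the interval $\{t:\ell_i(t)\le M\}$, which contains $\tau_i$. Each $a_i$ is finite, and $b_n=+\infty$. We claim that for $i\le i'$,
$$b_{i'}-a_i\ge i'-i-\Delta,\qquad\text{where }\Delta=\min\big\{2M/B^2,\ 6\sqrt{M/B}\big\}.\tag{7}$$

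First, $a_i\le b_{i'}$. Otherwise $\ell_{i'}-\ell_i$ would be negative at $b_{i'}$ and positive at the larger point $a_i$. This is impossible, because $\ell_{i'}-\ell_i$ is nonincreasing.

The second inequality of (6) and the spacing of $\xi$ give (7) with $2M/B^2$ in place of $\Delta$. This proves the claim when $M\le B^3$.

If $M>B^3$, choose a power of two $R$ with $M^{1/3}\le R<2M^{1/3}$. Then $R>B$, and we show that
$$b_{i'}-a_i\ge i'-i-2R-2M/R^2.$$
For $i'-i<R$, this follows from $a_i\le b_{i'}$. For $i'-i\ge R$, the indices lie in different nodes $I,I'$ of length $R$. Spacing gives $\min J_{I'}-\max J_I\ge i'-i-2R$, and the third inequality of (6) applies. Finally, $2R+2M/R^2\le6M^{1/3}\le6\sqrt{M/B}$. This proves (7).

**Restoring the spacing.** Define
$$\xi_i'=\max_{j\le i}(a_j+i-j),\qquad M'=\max_i\ell_i(\xi_i').$$
The vector $\xi'$ is spaced, so $F(z)\le M'$. By (7), $a_i\le\xi_i'\le b_i+\Delta$.

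Let $i$ attain $M'$, and let $\nu$ count the indices $j>i$ with $1-z_j+\xi_i'>0$. Only these terms of $\ell_i$ can decrease when the threshold moves down from $\xi_i'$. A downward move of at most $\Delta$ reaches $[a_i,b_i]$. Hence $M'\le M+\nu\Delta$.

Put $r=\lfloor\nu/2\rfloor$. At least $\nu-r$ of the counted indices exceed $i+r$. Since $\xi'_{i+r}\ge\xi'_i+r$, each of them contributes at least $r$ to $\ell_{i+r}(\xi'_{i+r})$. So $M'\ge r(\nu-r)\ge(\nu^2-1)/4$, which gives $\nu\le2\sqrt{M'}+1$. Therefore
$$M'\le M+\frac{2M}{B^2}+12\sqrt{\frac{MM'}B}\le M+\frac{2M}{B^2}+\frac{6(M+M')}{\sqrt B}.$$

For large $B$ this yields $M'\le(1+O(B^{-1/2}))M$. Thus
$$\tilde F\le F\le(1+O(B^{-1/8}))\tilde F\le(1+\varepsilon)\tilde F$$
when $c_0$ is large enough. The function $G=(1+\varepsilon)\tilde F$ is the required approximation. ∎

### 8.3 Proof of Theorem 3(b)

Suppose an $\varepsilon$-approximation $G$ has a formulation with $m$ inequalities.

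**A linear bound.** For a polyhedron given by $m$ inequalities and any equations, its dimension exceeds that of its lineality space by at most $m$. Projection cannot increase this difference.

The epigraph of $G$ has dimension $n+1$. We have $G\ge0$ and $G(z)\ge F(z)\ge z_j-z_{j+1}$ for every $j<n$. So every line in the epigraph is parallel to $(1,\dots,1,0)$. Hence $m\ge n$. From now on assume $n\ge5$.

**Removing the margin.** Write $z_{(1)}\le\dots\le z_{(n)}$ for the sorted scores, and put
$$f_i(z)=\sum_{j\le i}(z_j-z_{(j)}),\qquad F_0=\max_if_i.$$
Without margins, the loss of cut $i$ is
$$\sum_{j\le i}z_j+\sum_{j=1}^n(t-z_j)_+-it.$$
This is at least $f_i(z)$, with equality at $t=z_{(i)}$. Using the spaced thresholds $\xi_i=z_{(i)}+i$ for the upper bound, we obtain
$$F_0\le F\le F_0+n(n+1).\tag{8}$$

The recession cone of the epigraph of $G$ is the epigraph of $G_0(z)=\lim_{\Lambda\to\infty}G(\Lambda z)/\Lambda$. So $G_0$ has a formulation with $m$ inequalities. By (8), $F_0\le G_0\le(1+\varepsilon)F_0$.

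**Embedding permutations.** Put $q=\lfloor n/5\rfloor$ and
$$D=\Big\{v\in[1,q]^q:\ \sum_jv_j=q(q+1)/2\Big\}.$$
For $v\in D$, let $z(v)$ be the concatenation of four lists:

1. $v_1,v_1,v_2,v_2,\dots,v_q,v_q$;
2. the pairs $(-q,\ q+2k)$ for $k=1,\dots,q$;
3. $q$ copies of $-q$;
4. $n-5q$ copies of $3q$.

In sorted order, $z(v)$ consists of $2q$ copies of $-q$, then the doubled entries of $v$, then the remaining entries. The increments $f_i-f_{i-1}=z_i-z_{(i)}$ are therefore positive along the first list. They are alternately negative and positive along the second, and nonpositive afterwards. So the maximum of $f_i$ occurs at some $i=2q+2k$ with $0\le k\le q$. This gives
$$F_0(z(v))=L_0+2\max_{0\le k\le q}d_k,\qquad L_0=3q^2+q,\qquad d_k=\sum_{j\le k}(j-v_{(j)}).$$

The polytope
$$\mathcal K=\{v\in D:\ G_0(z(v))\le(1+\varepsilon)L_0\}$$
has a formulation with $m+2q$ inequalities. It contains every permutation $\sigma$ of $(1,\dots,q)$. Every $v\in\mathcal K$ satisfies $d_k\le\varepsilon L_0/2\le2\varepsilon q^2$.

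Put $e_j=j+v_{(j)}$, an increasing sequence in $[2,2q]$. Since $d_0=d_q=0$, summation by parts gives, for $v\in\mathcal K$,
$$\|v\|^2-\|\sigma\|^2=-\sum_{j=1}^q(d_j-d_{j-1})e_j=\sum_{k=1}^{q-1}d_k(e_{k+1}-e_k)\le4\varepsilon q^3.$$

**Counting vertices.** For each $\sigma$, choose a vertex $v$ of $\mathcal K$ that maximizes $\sigma\cdot v$. Then $\sigma\cdot v\ge\|\sigma\|^2$, so
$$\|v-\sigma\|^2\le\|v\|^2-\|\sigma\|^2\le4\varepsilon q^3.$$

Consider the permutations assigned to one vertex. The unit cubes centered at them have disjoint interiors and lie in a ball of radius $\sqrt q\,(2q\sqrt\varepsilon+\frac12)$. A ball of radius $r\sqrt q$ in $\mathbb R^q$ has volume at most $(\sqrt{2\pi e}\,r)^q\le(5r)^q$. So each vertex receives at most $(10q\sqrt\varepsilon+3)^q$ permutations.

Distinct vertices of $\mathcal K$ lift to distinct faces of its formulation, and a face is determined by its set of tight inequalities. Thus $\mathcal K$ has at most $2^{m+2q}$ vertices. Using $q!\ge(q/e)^q$, we obtain
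$$m\ \ge\ q\log_2\frac{1}{4e\,(10\sqrt\varepsilon+3/q)}\ \ge\ \frac q2\log_2\min\{n,1/\varepsilon\}-O(n).$$
Together with $m\ge n$, this proves $m=\Omega(n\log\min\{n,1/\varepsilon\})$. ∎
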